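# Throughput-Optimal Probe-and-Release Coordination in a Fluid Bottleneck Model with Unknown Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the release of connected and autonomous vehicles (CAVs) toward a highway bottleneck with capacity drop, in the stationary fluid queuing model of Gao, Xiong, Johansson and Jin. Their probe-and-release theorem bounds the estimation error by a positive constant. It gives stability under three sufficient conditions, which restrict the mean demand, the peak non-CAV demand and the noise variance. We replace these by a necessary and sufficient condition: the mean non-CAV demand is below the breakdown capacity, and the mean total demand is below the best throughput $C^*$ attainable with an unlimited supply of CAVs. One adaptive algorithm stabilizes this whole region. It needs the travel time, the boundary of the clean zone, and an upper bound on the demands and the critical value. We assume that the non-CAV demand has no atom at the critical value. The estimation errors tend to zero, and the long-run mean traffic count is $O(1/\delta)$, where $\delta$ is the gap between $C^*$ and the demand. This order is optimal when the variance of the CAV demand stays away from zero. In the calibrated example of Gao et al., the guaranteed throughput rises from 10.77 to 12.02 vehicles per step.

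**Index Terms:** Connected and autonomous vehicles, capacity drop, adaptive control, stability region.

## I. Introduction

### A. Motivation and background

A congested bottleneck discharges less traffic than one that operates just below its critical value. A controller that can delay CAV platoons may recover part of the difference. However, its decisions take effect only after a travel delay, it has no authority over the other vehicles, and it seldom knows the critical value.

Gao, Xiong, Johansson and Jin [1] proposed a fluid queuing model with these features, together with an algorithm that alternates between probing the bottleneck and releasing stored CAVs. Their Theorem 1 bounds the mean square estimation error by a constant $Y>0$. It also gives stability provided that

1. the mean demand is below an auxiliary quantity $\tilde R$;
2. the *largest* non-CAV inflow is below both the boundary of the clean zone and the *smallest* congested outflow;
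3. the noise variance is sufficiently small.

The controller must also know positive lower bounds on the slack in the first two conditions.

We ask which demands can be stabilized at all in this model, and whether unknown parameters make that set smaller.

### B. Related work

Jin, Čičić, Johansson and Amin [2] and Čičić et al. [3] designed platoon coordination for bottlenecks with known parameters. Tajdari and Roncoli [4] estimated the throughput-maximizing set point of a traffic controller online. For the stochastic model with delay, capacity drop and unknown parameters, the strongest guarantee we know is that of [1].

Characterizing stability through a system with unlimited supply is a classical idea; see Baccelli and Foss [5]. The closest controlled version is due to Lin, La and Martins [6], who found the largest stabilizable arrival rate for a server whose performance depends on its past activity. Their server has finitely many states and known dynamics. For unknown dynamics on countable state spaces, Liang and Modiano [7] obtain bounded queues by dropping a small fraction of the arrivals, and Liu, Xie and Modiano [8] rely on a known stabilizing policy. Here no vehicle can be dropped and no stabilizing policy is given. Moreover, the state is continuous and the dynamics jump at an unknown point, so an arbitrarily small estimation error can cause a breakdown.

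We borrow several ideas. The model and the alternation of probing and releasing come from [1]. Our mixing argument adapts the splitting conditions for monotone Markov processes in [9], [10]. Planning periods that grow with the queue appear in discrete-review scheduling [11], and planning against an unfavorable model is the principle of robust dynamic programming [12]. We also use Hajek's exponential drift estimate [13] and Kingman's moment calculation [14].

### C. Our contributions

All results concern the stationary model under Assumption 1 below.

First, we determine the stability region, including its boundary, and attain it without knowing the capacities or the distributions (Theorem 1). The peak-demand condition, the variance condition and the known slacks of [1] are all removed. The key observation is that the queue *left behind* after a step is monotone in the current queue, although the outflow is not.

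Second, we strengthen both performance guarantees. The estimation bound becomes $Y=0$. The long-run mean traffic count is at most $K/\delta$, while every policy incurs at least $\sigma_B^2/(2\delta)-K$. Here $\sigma_B^2$ is the variance of the CAV demand and $K$ is a constant.

Third, when the non-CAV peaks and the noise leave room below the nominal capacity, we give a closed-form lower bound on $C^*$. It is exact to first order as the noise vanishes (Proposition 1).

These gains require a new estimator and a new release rule. The rule solves a finite dynamic program whose size is exponential in the travel delay. We make no claim about tracking time-varying parameters.

Section II presents the model and the algorithm, and Section III proves the main theorem. Section IV evaluates it on the example of [1], and Section V concludes.

## II. Model Formulation and Algorithm Design

### A. Demand and capacity models

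In step $t$, an amount $A(t)\in[0,A_{\max}]$ of non-CAVs and an amount $B(t)\in[0,B_{\max}]$ of CAVs enter the highway. Their means are $\bar A$ and $\bar B$. Traffic needs $s\ge1$ steps to reach the bottleneck.

We write $a\ge0$ for the boundary of the clean zone and $c>a$ for the critical value; these are $x_0^{\rm clean}$ and $x_0^{\rm c}$ in [1]. Put $D=c-a$. For a slope $\alpha\in(0,1)$ and a breakdown capacity $R$, define
$$
f(y)=\begin{cases}y,&0\le y\le a,\\ a+\alpha(y-a),&a<y\le c,\\ R,&y>c,\end{cases}
\qquad g(y)=\min\Big\{1,\frac{(y-a)_+}{D}\Big\}.
$$
When the queue at the bottleneck is $x_0(t)$, the outflow is
$$F(t)=f(x_0(t))+g(x_0(t))\varepsilon(t).$$
The nominal capacity is $Q=f(c)$, and $F_{\max}=Q+\varepsilon_{\max}$.

**Assumption 1.**

1. The sequences $A,B,\varepsilon$ are mutually independent, and each is i.i.d. Both demands have positive variance. The noise has mean zero and a density, and the extreme points of its support are $\pm\varepsilon_{\max}$.
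2. $R<Q$ and $\varepsilon_{\max}\le\min\{R,(1-\alpha)D\}$.
3. The controller knows $s$, $a$ and an integer $U\ge\max\{c,A_{\max},B_{\max}\}$.
4. $\Pr\{A(t)=c\}=0$.

Items 1 and 2 make the model of [1] explicit. They give $0\le F(t)\le\min\{x_0(t),c\}$. Items 3 and 4 follow from the hypotheses of [1], which provide such upper bounds and require $A_{\max}<a$.

### B. Fluid queuing model with control

The state is $x=(z,q)$. Here $q$ counts the CAVs being held back, and $z=(x_0,\dots,x_s)$ contains the queue and the traffic moving toward it. We write $|z|=\sum_i x_i$ and order vectors coordinatewise. Initially $x_0(0)$ is arbitrary and all other coordinates vanish.

Define the *residual queue* by
$$
r(y,v)=y-f(y)-g(y)v=\begin{cases}(y-a)_+(1-\alpha-v/D),&y\le c,\\ y-R-v,&y>c.\end{cases}\tag{1}
$$
For $|v|\le\varepsilon_{\max}$, it is nondecreasing and left-continuous in $y$, with one upward jump of size $Q-R$ at $c$. It is nonincreasing in $v$. If $b(t)$ CAVs are released, then
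$$
\begin{aligned}
z(t+1)&=\big(r(x_0(t),\varepsilon(t))+x_1(t),\ x_2(t),\dots,x_s(t),\ A(t)+b(t)\big),\\
q(t+1)&=q(t)+B(t)-b(t).
\end{aligned}\tag{2}
$$
A *policy* chooses $b(t)\in[0,q(t)+B(t)]$, possibly at random, from the initial state, the demands up to step $t$ and the outflows before step $t$. As in [1], the system is *stable* if there is $Z<\infty$ such that, for every initial condition,
$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathrm E\|x(t)\|_1\le Z.\tag{3}
$$

In the *saturated system* we ignore $q$ and allow every $b(t)\ge0$. The *controlled capacity* is
$$
C^*=\limsup_{T\to\infty}\frac1T\sup\ \mathrm E\Big[\sum_{t<T}F(t)\,\Big|\,z(0)=0\Big],\tag{4}
$$
where the supremum is over policies of the saturated system. It does not depend on the law of $B$. We have $R\le C^*\le Q$, because permanent congestion yields $R$ and $f\le Q$. The following estimates are proved in the Appendix.

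**Proposition 1 (Controlled capacity).**

(a) *Suppose $a<Q-\varepsilon_{\max}$ and $A_{\max}\le Q-\varepsilon_{\max}$. Let $\rho=1-\alpha+\varepsilon_{\max}/D$ and $\Sigma=\sum_{i=0}^s\rho^i$. Then*
$$
C^*\ge Q-\frac{\alpha\varepsilon_{\max}\Sigma}{1+\varepsilon_{\max}\Sigma/D}.\tag{5}
$$

(b) *Suppose $A_{\max}<Q$. Let $\varepsilon_{\max}\to0$, with the law of $\varepsilon/\varepsilon_{\max}$ and all other data fixed. Then*
$$C^*=Q-\big(1-(1-\alpha)^{s+1}\big)\varepsilon_{\max}+o(\varepsilon_{\max}).$$

### C. Probe-and-release algorithm with pessimistic planning

Put $L=(s+3)U$ and $W=L+U$. Call a policy *capped* if $b(t)\le(L-|z(t)|)_+$ for all $t$. Our algorithm is capped, so $z(t)$ stays in
$$\mathcal Z=\{z\ge0:\ x_1,\dots,x_s\le W\}.$$

Let $m_n=\lceil n^{1/3}\rceil$. Round $n=1,2,\dots$ consists of a probing phase of $m_n+s+2$ steps and a releasing phase of $n$ steps. Its starting time $t_n$ is deterministic and of order $n^2$.

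#### 1) Probing phase

Release nothing for $m_n$ steps. At $t=t_n+m_n$, draw $\xi_n$ uniformly from $[0,2U]$ and release
$$b(t)=\min\{\xi_n,\ q(t)+B(t),\ (L-|z(t)|)_+\}.$$
Release nothing for $s+1$ further steps, and record $Y_n=x_0(t+s+1)$ and $F_n=F(t+s+1)$.

Using the samples $j\le n$, let $\mathcal J=\{j:Y_j>U\}$ and $\Gamma_n=\{a+i/n:i=1,2,\dots\}\cap(a,U]$. Set
$$
\begin{aligned}
\hat R&=\frac1{|\mathcal J|}\sum_{j\in\mathcal J}F_j,\qquad
\hat\varepsilon_{\max}=\max_{j\in\mathcal J}|F_j-\hat R|,\\
\hat c&=\max\Big\{\ell\in\Gamma_n:\sum_{j:\,Y_j>\ell}(F_j-\hat R)\ge\sqrt n\log n\Big\},\\
\hat\alpha&=\frac{\sum_{j:\,a<Y_j\le\hat c}(F_j-a)}{\sum_{j:\,a<Y_j\le\hat c}(Y_j-a)},\quad\text{clipped to }[0,1].
\end{aligned}\tag{6}
$$
Put $\hat Q=a+\hat\alpha(\hat c-a)$ and $\hat F_{\max}=\hat Q+\hat\varepsilon_{\max}$. If some estimate is undefined, set all estimates to zero and use any capped rule in the releasing phase.

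As in [1], $e[n]$ is the vector of relative errors of $(\hat\alpha,\hat F_{\max},\hat R,\hat\varepsilon_{\max})$. An *estimation bound* is a constant $Y$ with
$$
\limsup_{N\to\infty}\frac1N\sum_{n\le N}\mathrm E\|e[n]\|_2^2\le Y.\tag{7}
$$

#### 2) Releasing phase

We plan in a discrete model that is slightly worse than the estimated one. Let $\eta=1/m_n$, and let $\lceil\cdot\rceil_\eta$ round up to a multiple of $\eta$. Let $\hat r$ be (1) with $(\hat\alpha,\hat c,\hat R)$ in place of $(\alpha,c,R)$.

Let $\hat\Phi_A$ and $\hat\Phi_\varepsilon$ be the empirical distribution functions of $A(0),\dots,A(n-1)$ and of $(F_j-\hat R)_{j\in\mathcal J}$. The true distribution functions are $\Phi_A$ and $\Phi_\varepsilon$, and inverses denote quantile functions. For $\omega\in(0,1)$ and lattice points $y\ge0$, define
$$
\begin{aligned}
A^+(\omega)&=\begin{cases}\lceil\hat\Phi_A^{-1}(\omega+\eta)\rceil_\eta,&\omega<1-\eta,\\U,&\text{otherwise},\end{cases}\\
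r^+(y,\omega)&=\begin{cases}\min\big\{y,\ \big\lceil\big(\hat r(y,\hat\Phi_\varepsilon^{-1}(\omega-\eta))\big)_++\eta\big\rceil_\eta\big\},&\omega>\eta,\\y,&\text{otherwise}.\end{cases}
\end{aligned}
$$
The *planning model* is the saturated system with demand $A^+$ and residual $r^+$, driven by independent uniform variables. On the lattice points of $\mathcal Z$, set $\hat J_0(z)=|z|$ and
$$
\begin{aligned}
\hat H_k(z,A,b)&=-b+\int_0^1\hat J_{k-1}\big(r^+(x_0,\omega)+x_1,x_2,\dots,x_s,A+b\big)\,d\omega,\\
\hat J_k(z)&=\int_0^1\min_b\hat H_k\big(z,A^+(\omega),b\big)\,d\omega.
\end{aligned}\tag{8}
$$
The minimum is over multiples of $\eta$ in $[0,(L-|z|)_+]$. Both integrals are finite sums.

The releasing phase is divided into *frames*. A frame that starts at time $\tau$ has length $1+\lfloor q(\tau)/(2L)\rfloor$, shortened if it would overrun the phase. When $k$ steps of the frame remain, the *planned release* is the smallest minimizer of $\hat H_k(\lceil z(t)\rceil_\eta,\lceil A(t)\rceil_\eta,\cdot)$. The controller releases the smaller of this amount and $q(t)+B(t)$.

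## III. Stability Analysis

Throughout, $K$ denotes a positive constant that depends only on $s$, $U$, $f$ and the laws of $A$ and $\varepsilon$. It may change from line to line. It does not depend on the law of $B$ or on the initial state.

**Theorem 1.** *Let Assumption 1 hold and put $\delta=C^*-\bar A-\bar B$.*

(a) *If $\bar A<R$, then under the algorithm of Section II-C, $e[n]\to0$ almost surely and in mean square. Thus (7) holds with $Y=0$. The mean square errors of $\hat\alpha,\hat R,\hat c,\hat Q$ are $O(n^{-1}\log^2n)$.*

(b) *If*
$$\bar A<R\quad\text{and}\quad\bar A+\bar B<C^*,\tag{9}$$
*then the algorithm stabilizes the system, and (3) holds with $Z=K/\delta$.*

(c) *If (9) fails, no policy stabilizes the system, even with full knowledge of the model. If (9) holds, every policy satisfies*
$$\liminf_{t\to\infty}\mathrm E\|x(t)\|_1\ge\frac{\sigma_B^2}{2\delta}-K.$$

The first inequality in (9) says that holding all CAVs eventually ends a breakdown. It allows non-CAV bursts that cause breakdowns on their own. The second says that the demand is below the best sustainable throughput. By (c), every sufficient condition for stability in this model implies (9). The bounds in (b) and (c) agree up to a constant factor when the CAV demand approaches $C^*-\bar A$ with $\sigma_B$ bounded away from zero.

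Section III-A studies capped policies, and Sections III-B to III-D prove the three parts. We assume $\bar A<R$ until Section III-D. We write $\mathcal F_t$ for the history before step $t$.

### A. Properties of capped policies

**Lemma 1.** *For every policy of the saturated system started in $\mathcal Z$, there is a capped policy with the same outflow sequence.*

*Proof.* We postpone releases that exceed the cap. Mark the new system by primes, put $w(0)=0$, and set
$$b'(t)=\min\{w(t)+b(t),(L-|z'(t)|)_+\},\qquad w(t+1)=w(t)+b(t)-b'(t).$$
Suppose the outflows agree before step $t$, so that the new controller can compute $b(t)$. If $t\le s$, then $x_0(t)=x_0'(t)$. Otherwise let $k=t-s-1$, so that $x_0(t)-x_0'(t)=w(k+1)\ge0$.

If $w(k+1)=0$, the queues coincide. If $w(k+1)>0$, the cap was binding at step $k$, and therefore
$$x_0'(t)=|z'(k)|+A(k)+b'(k)-\sum_{i=k}^{t-1}F(i)\ge L-(s+1)c>c.$$
Both systems then discharge $R+\varepsilon(t)$. In every case the outflows agree at step $t$. ∎

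**Lemma 2.** *There are $\theta,\kappa>0$ such that, under every capped policy started at $z\in\mathcal Z$,*
$$
\mathrm Ee^{\theta|z(t)|}\le e^{\theta(|z|-\kappa t)}+K,\qquad
\mathrm E|z(t)|^k\le K\big(1+(|z|-\kappa t)_+^k\big),\quad k=1,2,3.\tag{10}
$$

*Proof.* Let $K_0=sW+L$ and $\kappa=(R-\bar A)/4$. If $|z(t)|>K_0$, then $x_0(t)>L>c$ and $b(t)=0$. Hence the following property holds:

(D) The increments of $|z(t)|$ are at most $W$ in absolute value. Their conditional mean is at most $-2\kappa$ whenever $|z(t)|>K_0$.

Take $\theta=\min\{1/W,\kappa/W^2\}$. Since $e^u\le1+u+u^2$ for $|u|\le1$, property (D) gives
$$\mathrm E[e^{\theta|z(t+1)|}\mid\mathcal F_t]\le e^{-\theta\kappa}e^{\theta|z(t)|}+e^{\theta(K_0+W)}.$$
Iteration proves the first bound. It implies $\mathrm E\exp\big(\theta(|z(t)|-(|z|-\kappa t)_+)\big)\le1+K$, which gives the second. ∎

Let $y^*\in(0,c)$ solve $f(y^*)=\bar A$, and put $z^*=(y^*,\bar A,\dots,\bar A)$. Choose $\zeta>0$ so that both $A\le\bar A-\zeta$ and $A\ge\bar A+\zeta$ have positive probability. Call a step *light* if $A\le\bar A-\zeta$ and $\varepsilon\ge0$. Call it *heavy* if $A\ge\bar A+\zeta$ and $\varepsilon\le0$. Both kinds have positive probability.

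**Lemma 3.** *If $|z(0)|\le M$, nothing is released, and the first $N\ge s+M/\zeta$ steps are light, then $z(N)\le z^*$. Under any policy, if the first $N\ge s+c/\zeta$ steps are heavy, then $z(N)\ge z^*$.*

*Proof.* The claims about $x_1,\dots,x_s$ are immediate. We have $f\le\bar A$ on $[0,y^*]$ and $f\ge\bar A$ on $[y^*,\infty)$. Together with the monotonicity of $r$, this gives
$$\min\{y,y^*\}\le r(y,0)+\bar A\le\max\{y,y^*\}.$$
In the first case, $x_0(s)\le M$ and $x_0(t+1)\le\max\{x_0(t),y^*\}-\zeta$ for $s\le t<N$. In the second case, $x_0(t+1)\ge\min\{x_0(t),y^*\}+\zeta$ for these $t$. Both claims follow. ∎

Let $V_T(z)$ be the largest expected outflow in $T$ steps from $z$, over capped policies of the saturated system. By Lemma 1, $V_T(0)$ is the supremum in (4). By conservation of vehicles,
$$J_T(z):=|z|+\bar AT-V_T(z)$$
is the least value of the *cost* $\mathrm E[|z(T)|-\sum_{t<T}b(t)]$. It obeys recursion (8) with the true demand and residual, and with $b$ ranging over all of $[0,(L-|z|)_+]$.

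The next state in (2) is nondecreasing and lower semicontinuous in $z$, and the interval of admissible releases shrinks continuously as $z$ grows. By induction, $J_T$ is nondecreasing and lower semicontinuous. In particular, the minima over these compact intervals have Borel minimizers [15, Prop. 7.33]. Monotonicity of $J_T$ means that
$$V_T(z')\le V_T(z)+|z'|-|z|\qquad\text{whenever }z\le z'.\tag{11}$$

**Lemma 4.** *For all $T\ge0$ and $z\in\mathcal Z$,*
$$|V_T(z)-C^*T|\le K(1+|z|).\tag{12}$$
*Moreover, there is a Borel function $h$ with $|h(z)|\le K(1+|z|)$ such that every capped policy satisfies*
$$\Delta(t):=C^*+h(z(t))-\mathrm E[F(t)+h(z(t+1))\mid\mathcal F_t]\ge0.\tag{13}$$

*Proof.* Write $v_T=V_T(0)$. By (11), $V_T(z)\le v_T+|z|$. We prove a reverse bound, first at $z^*$.

Fix an integer $N\ge s+c/\zeta$, and let $p>0$ be the probability of $N$ consecutive heavy steps. Run an optimal policy for horizon $T+N$ from $0$. Lemma 3 and (11) give
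$$v_T\le v_{T+N}\le NQ+\mathrm E|z(N)|+pV_T(z^*)+(1-p)v_T.$$
Hence $V_T(z^*)\ge v_T-K$.

Now start at any $z\in\mathcal Z$, and release nothing until the first time $\tau$ with $z(\tau)\le z^*$. By (D), the set $\{|z|\le K_0\}$ is reached in mean time at most $|z|/(2\kappa)$. From there, a fixed number of light steps leads below $z^*$. If this attempt fails, $|z|$ is at most a constant, and we repeat. Thus $\mathrm E\tau\le K(1+|z|)$.

Act optimally after $\tau$. Outflows are nonnegative and have mean at most $Q$, so
$$V_T(z)\ge\mathrm EV_{(T-\tau)_+}(z(\tau))\ge V_T(z^*)-|z^*|-Q\,\mathrm E\tau\ge v_T-K(1+|z|).$$

We have shown that $|V_T(z)-v_T|\le K(1+|z|)$. The dynamic programming principle and (10) now give $|v_{T+T'}-v_T-v_{T'}|\le K$. Thus $v_T+K$ is subadditive and $v_T-K$ is superadditive. Fekete's lemma yields $|v_T-C^*T|\le K$, and (12) follows.

Finally, put $h=\liminf_T(V_T-C^*T)$. Every capped policy satisfies
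$$\mathrm E[F(t)+V_T(z(t+1))\mid\mathcal F_t]\le V_{T+1}(z(t)).$$
Subtract $C^*T$ and apply Fatou's lemma, which (12) permits, to obtain (13). ∎

### B. Convergence of estimation errors

Call a sequence of events *rare* if its probabilities are $O(n^{-k})$ for every $k$. The meaning of "large $n$" may depend on the whole model and on the initial state, but not on the realized samples. Put $\gamma_n=n^{-1/2}\log n$. Let $\varepsilon_j$ be the noise in sample $j$, and let $\tilde\Phi_\varepsilon$ be the empirical distribution function of $(\varepsilon_j)_{j\in\mathcal J}$.

**Lemma 5.** *There are events $\mathcal G_n$ with rare complements, determined at the end of the $n$th probing phase, with the following property. For large $n$, on $\mathcal G_n$, all estimates are defined, $\hat c<c$, and*
$$|\hat\alpha-\alpha|+|\hat R-R|+|\hat c-c|+\|\tilde\Phi_\varepsilon-\Phi_\varepsilon\|_\infty+\|\hat\Phi_A-\Phi_A\|_\infty\le K\gamma_n.\tag{14}$$

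*Proof.* *Step 1: the probes cover $[y^*,2U]$.* Suppose $|z(t_j)|\le j^{1/12}$, and let $t=t_j+m_j$. Let $M$ be twice the constant in the first-moment bound (10), and let $N=\lceil s+M/\zeta\rceil$. For large $j$, consider the following events, conditionally on $\mathcal F_{t_j}$:

- $|z(t-N)|\le M$. This has probability at least $1/2$, because $\kappa(m_j-N)\ge j^{1/12}$.
- The steps $t-N,\dots,t+s$ are light. This has a fixed positive probability.
- At least $2U$ CAVs arrive during $[t_j,t)$. This has probability at least $1/2$.

These events and $\xi_j$ are independent. When all three occur, Lemma 3 gives $|z(t)|\le(s+1)c\le L-2U$, so $b(t)=\xi_j$. Also $Y_j=Y'+\xi_j$, where $Y'$ is the queue that would be observed without the probe. It is independent of $\xi_j$, and $Y'\le y^*$ by Lemma 3.

Hence there is $p>0$ such that, for large $j$ and every interval $I\subset[y^*,2U]$,
$$\Pr\{Y_j\in I\mid\mathcal F_{t_j}\}\ge p|I|\quad\text{on }\{|z(t_j)|\le j^{1/12}\}.\tag{15}$$

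*Step 2: the good event.* Put $d_n=\sqrt n(\log n)^{2/3}$ and $K_1=8/(p(Q-R))$. Let $I_1=(U,2U]$ and $I_2=(c-K_1\gamma_n,c]$. Let $I_3$ be a fixed nondegenerate closed interval in $(\max\{a,y^*\},c)$. Define $\mathcal G_n$ by three conditions:

- (G1) $\big|\sum_{j\le n:\,Y_j>\ell}g(Y_j)\varepsilon_j\big|\le d_n$ for all $\ell\in\Gamma_n\cup\{a,U\}$.
- (G2) Each $I_i$ contains at least $pn|I_i|/2-d_n$ of $Y_1,\dots,Y_n$.
- (G3) $\|\tilde\Phi_\varepsilon-\Phi_\varepsilon\|_\infty\le d_n/|\mathcal J|$ and $\|\hat\Phi_A-\Phi_A\|_\infty\le d_n/n$.

By Azuma's inequality [16], a sum of $n$ martingale differences bounded by $K$ exceeds $d_n$ in absolute value with probability at most $2\exp(-d_n^2/(2nK^2))$. A union bound shows that failure of (G1) is rare. By (10), it is rare that $|z(t_j)|>j^{1/12}$ for some $j\in[n/2,n]$. Azuma's inequality and (15) therefore show that failure of (G2) is rare.

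Whether $j\in\mathcal J$ is decided before $\varepsilon_j$ is drawn. The selected noises are thus an initial segment of an i.i.d. sequence. For $m$ i.i.d. samples, the Dvoretzky–Kiefer–Wolfowitz inequality [17] bounds the probability of a uniform deviation greater than $u$ by $2e^{-2mu^2}$. Taking $u=d_n/m$ and summing over $m\le n$ handles (G3).

*Step 3: accuracy.* On $\mathcal G_n$ we have $|\mathcal J|\ge n/K$. This bounds the last two terms of (14) and gives $|\hat R-R|\le Kd_n/n$. For $\ell\in\Gamma_n$, the statistic defining $\hat c$ is therefore within $Kd_n=o(\sqrt n\log n)$ of
$$\sum_{j:\,\ell<Y_j\le c}(f(Y_j)-R).$$
This sum is zero if $\ell\ge c$. If $\ell$ is the largest grid point not exceeding $c-K_1\gamma_n$, every term is at least $(Q-R)/2$. By (G2), the sum is then at least $2\sqrt n\log n-Kd_n$. Hence
$$c-K_1\gamma_n-1/n\le\hat c<c.$$

All samples used in $\hat\alpha$ thus lie in the linear regime. The denominator in (6) is at least $n/K$, by (G2) for $I_3$. The numerator differs from $\alpha$ times the denominator by at most $2d_n$, by (G1). This proves (14). ∎

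*Proof of Theorem 1(a).* All estimates are bounded, so Lemma 5 gives the stated mean square rates. For each $u>0$, the set $\{|v|>\varepsilon_{\max}-u\}$ has positive noise probability. By (14), it contains some $\varepsilon_j$ with $j\in\mathcal J$ on $\mathcal G_n$, for large $n$. Thus $\hat\varepsilon_{\max}\to\varepsilon_{\max}$, and hence $e[n]\to0$, uniformly on $\mathcal G_n$. Boundedness gives convergence in mean square, and the Borel–Cantelli lemma gives almost sure convergence. ∎

### C. Boundedness of traffic states

We first compare the planning model with the true one.

**Lemma 6.** *For large $n$, on $\mathcal G_n$:*

(i) *$r^+(\cdot,\omega)$ and $\hat J_k$ are nondecreasing, and $\hat H_k$ is nondecreasing in $A$;*

(ii) *$A^+(\omega)\ge\Phi_A^{-1}(\omega)$ and $r^+(y,\omega)\ge r(y,\Phi_\varepsilon^{-1}(\omega))$;*

(iii) *the bounds (10) hold for capped policies of the planning model.*

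*Moreover, along any sequence $n\to\infty$ with samples in $\mathcal G_n$, for almost every $\omega$,*
$$A^+(\omega)\to\Phi_A^{-1}(\omega),\qquad r^+(y_n,\omega)\to r(y,\Phi_\varepsilon^{-1}(\omega))\quad\text{whenever }y_n\to y\ne c.\tag{16}$$

*Proof.* Put $v=\hat\Phi_\varepsilon^{-1}(\omega-\eta)$ and $\varepsilon=\Phi_\varepsilon^{-1}(\omega)$. Since $\gamma_n=o(\eta)$, (14) gives
$$
\begin{aligned}
\Phi_A^{-1}(\omega)&\le\hat\Phi_A^{-1}(\omega+\eta)\le\Phi_A^{-1}(\omega+2\eta),\\
\Phi_\varepsilon^{-1}(\omega-2\eta)&\le v+\hat R-R\le\varepsilon,
\end{aligned}\tag{17}
$$
each inequality holding when its arguments lie in $(0,1)$. With (14), this proves (16) at the continuity points of the quantile functions.

(i) The function $(\hat r(\cdot,v))_+$ is nondecreasing on each side of $\hat c$. It does not jump downward at $\hat c$, because $\hat Q>\hat R$. Hence $r^+$ is nondecreasing in $y$. The other claims follow by induction in (8).

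(ii) The claim about $A^+$ follows from (17) and $A_{\max}\le U$. Since $r\le y$, it remains to show that $r(y,\varepsilon)\le\hat r(y,v)+\eta$ for $\omega>\eta$. For $y\le\hat c$,
$$r(y,\varepsilon)-\hat r(y,v)=(y-a)_+\Big(\hat\alpha-\alpha+\frac{v}{\hat c-a}-\frac{\varepsilon}{D}\Big)\le K\gamma_n.$$
For $y>\hat c$, the true outflow is at least $R+\varepsilon-(c-\hat c)$, because $Q>R$ and its slope on $[a,c]$ is $\alpha+\varepsilon/D\le1$. By (14) and (17), this is at least $\hat R+v-K\gamma_n$. In both cases $K\gamma_n\le\eta$ gives the claim.

(iii) By (ii), the planning outflow $y-r^+$ lies in $[0,c]$. By (17), its mean is at least $R-K\eta$ for $y>L$, and the mean of $A^+$ is at most $\bar A+K\eta$. Thus (D) holds for large $n$, and Lemma 2 used nothing else. ∎

The next lemma shows that the plans are nearly optimal for all horizons at once.

**Lemma 7.** *Fix $\beta>0$. For large $n$, on $\mathcal G_n$, the following holds for all $T\ge1$ and $z\in\mathcal Z$. If the planned releases of a frame of length $T$ are applied to the true saturated system from $z$, then*
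$$\mathrm E\sum_{t<T}F(t)\ge(C^*-\beta)T-K(1+|z|^2).$$
*The constant $K$ does not depend on $\beta$.*

*Proof.* Put $\nu=C^*-\bar A\in(0,U]$.

*Step 1: a fixed horizon and state.* Fix $T$ and a state $z\in\mathcal Z$ whose coordinates are integers greater than $U$. We show that, along any sequence of samples in $\mathcal G_n$,
$$\limsup_{n\to\infty}\hat J_T(z)\le J_T(z).\tag{18}$$

Generate the true demands and noises from independent uniform variables through their quantile functions. Let $b(t)$ be the optimal releases for $J_T(z)$, viewed as functions of these variables. For $\lambda\in(0,1)$, let $z^\lambda$ be the true trajectory under the releases $\lambda b(t)$. By monotonicity it lies below the optimal trajectory. These releases are therefore capped, and their cost is at most $J_T(z)+(1-\lambda)LT$.

For all but countably many $\lambda$,
$$\Pr\{A(t)+\lambda b(t)=c\}=0\quad\text{for every }t<T.$$
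On $\{b(t)=0\}$ this is item 4 of Assumption 1. On $\{b(t)>0\}$, the events for different $\lambda$ are disjoint. Fix such a $\lambda$.

We claim that $x_0^\lambda(t)\ne c$ almost surely for $t\le T$. If $x_0^\lambda(t)\le a$, then $x_0^\lambda(t+1)=x_1^\lambda(t)$. This is either an initial coordinate or a variable $A+\lambda b$, so it differs from $c$ almost surely. If $x_0^\lambda(t)>a$, then, given the past, $x_0^\lambda(t+1)$ is a nonconstant affine function of $\varepsilon(t)$, which has a density. This proves the claim.

Now drive the planning model from $z$ with the same uniform variables, and call its state $z^n(t)$. Release the largest multiple of $\eta$ not exceeding $\min\{\lambda b(t),(L-|z^n(t)|)_+\}$. This rule uses neither the current noise nor future variables, so its cost is at least $\hat J_T(z)$.

By (16) and induction on $t$, the states converge almost surely to $z^\lambda(t)$ and the releases to $\lambda b(t)$. Bounded convergence gives $\limsup_n\hat J_T(z)\le J_T(z)+(1-\lambda)LT$. Letting $\lambda\uparrow1$ proves (18). Since the sequence of samples was arbitrary, (18) holds uniformly on $\mathcal G_n$.

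*Step 2: bounded horizons.* Fix $T_0\ge1$. For large $n$, all $T\le T_0$ and all lattice states $z$,
$$\hat J_T(z)\le-\nu T+K(1+|z|),\tag{19}$$
with $K$ independent of $T_0$. Indeed, if $|z|\ge T_0$, releasing nothing costs at most $|z|+UT\le-\nu T+(1+2U)|z|$. If $|z|<T_0$, then
$$z\le z':=(\lfloor|z|\rfloor+U+1,W,\dots,W).$$
Only finitely many pairs $(T,z')$ occur. Lemma 6(i) and (18) give $\hat J_T(z)\le J_T(z')+1$ for large $n$, and (12) yields (19).

*Step 3: all horizons.* Split the $T$ steps into blocks of length $T_0$, the last possibly shorter. In each block, use the optimal policy of the planning model for that length. By (19) and Lemma 6(iii),
$$
\begin{aligned}
\hat J_T(z)&\le|z|-\nu T+K\sum_{i\ge0:\,iT_0<T}\big(1+(|z|-\kappa iT_0)_+\big)\\
&\le-\nu T+KT/T_0+K(1+|z|^2).
\end{aligned}\tag{20}
$$
Choose $T_0$ with $K/T_0\le\beta$.

*Step 4: transfer to the true system.* Let $b$ be the planned release at a true state $z$ with $k$ steps left, and let $z'$ be the next true state. By Lemma 6(ii),
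$$r(x_0,\Phi_\varepsilon^{-1}(\omega))\le r^+(\lceil x_0\rceil_\eta,\omega).$$
Since $\hat J_{k-1}$ is nondecreasing,
$$\mathrm E\big[-b+\hat J_{k-1}(\lceil z'\rceil_\eta)\mid z,A\big]\le\min_{b'}\hat H_k(\lceil z\rceil_\eta,\lceil A\rceil_\eta,b').$$
By Lemma 6(i) and (ii), the mean of the right side over $A$ is at most $\hat J_k(\lceil z\rceil_\eta)$. By induction, the true cost of the frame is at most $\hat J_T(\lceil z\rceil_\eta)$. Its expected outflow is therefore at least $\bar AT-\hat J_T(\lceil z\rceil_\eta)$, and (20) completes the proof. ∎

*Proof of Theorem 1(b).* We use the square of
$$\Psi(t)=\|x(t)\|_1-h(z(t))$$
as a Lyapunov function. By (13), the conditional mean increment of $\Psi$ is $\Delta(t)-\delta$. Each of $|\Psi(t)-q(t)|$, $|\Psi(t+1)-\Psi(t)|$ and $\Delta(t)$ is at most $K(1+|z(t)|)$. Since $\delta\le U$, it follows that
$$\mathrm E[\Psi(t+1)^2-\Psi(t)^2\mid\mathcal F_t]\le2q(t)(\Delta(t)-\delta)+K(1+|z(t)|^2).\tag{21}$$
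Let $\mathcal R_n$ be the set of steps in round $n$. We show that, for large $n$,
$$\mathrm E\sum_{t\in\mathcal R_n}q(t)\Delta(t)\le\frac\delta2\,\mathrm E\sum_{t\in\mathcal R_n}q(t)+Kn.\tag{22}$$
The state grows at most linearly in time, so all quantities in round $n$ are bounded by a polynomial in $n$. Rare events thus contribute $o(1)$, and we may restrict the releasing phase to $\mathcal G_n$.

1) *One frame.* Let frame $k$ start at $\tau_k$ in state $(z_k,q_k)$ and have length $T_k$. Suppose $q_k\ge2L$. Since $T_k-1\le q_k/(2L)$, we have $L\le q_k/2\le q(t)\le2q_k$ throughout the frame. All planned releases are therefore carried out. Summing (13) and using (10) and Lemma 7 with $\beta=\delta/16$ gives
$$\mathrm E\Big[\sum_{\text{frame }k}\Delta(t)\,\Big|\,\mathcal F_{\tau_k}\Big]\le\frac\delta{16}T_k+K(1+|z_k|^2).$$
Since $\Delta\ge0$, we obtain
$$\mathrm E\Big[\sum_{\text{frame }k}q(t)\Delta(t)\,\Big|\,\mathcal F_{\tau_k}\Big]\le\frac\delta4\,\mathrm E\Big[\sum_{\text{frame }k}q(t)\,\Big|\,\mathcal F_{\tau_k}\Big]+Kq_k(1+|z_k|^2).\tag{23}$$
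If $q_k<2L$, then $T_k=1$, and (23) follows from the upper bound on $\Delta$.

2) *The last term of (23) for $k\ge2$.* Frame $k-1$ was not shortened, so $q_k\le(2L+U)T_{k-1}$. Both $T_{k-1}$ and the existence of frame $k$ are known at time $\tau_{k-1}$. By (10) and the inequality $T(y-\kappa T)_+^2\le y^3/\kappa$,
$$\mathrm E[q_k(1+|z_k|^2)\mid\mathcal F_{\tau_{k-1}}]\le K(T_{k-1}+|z_{k-1}|^3).$$
The expected sum of these terms is at most $K\big(n+\sum_{t\in\mathcal R_n}\mathrm E|z(t)|^3\big)$. By (10), this is at most $Kn$ for large $n$.

3) *The probing phase and the first frame.* By (10), $|z(t)|\le n^{1/12}$ throughout round $n$, except on a rare event. The probing phase then contributes at most $Kn^{5/12}\max_{\mathcal R_n}q$ to the sum in (22). The same bound holds for the last term of (23) with $k=1$.

The queue $q$ changes by at most $W$ per step. Averaging over $\lceil\sqrt n\rceil$ consecutive steps of the round that include a maximizer gives
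$$\max_{\mathcal R_n}q\le n^{-1/2}\sum_{\mathcal R_n}q(t)+K\sqrt n.$$
These contributions are therefore at most $Kn^{-1/12}\sum_{\mathcal R_n}q(t)+Kn^{11/12}$. For large $n$ the first coefficient is below $\delta/4$, which proves (22).

Sum (21) over $t<t_n$ and use (10) and (22). This gives
$$\delta\sum_{t<t_n}\mathrm Eq(t)\le Kt_n+O(1),$$
where the last term accounts for $\Psi(0)^2$ and finitely many initial rounds. Finally, $t_{n+1}/t_n\to1$, $\limsup_t\mathrm E|z(t)|\le K$ and $\delta\le U$. Hence (3) holds with $Z=K/\delta$. ∎

### D. Necessity and the lower bound

*Proof of Theorem 1(c).* Fix any policy.

1) Suppose $\bar A\ge R$. Take $x_0(0)=m>(s+1)c$ and define
$$X_k=m-sc+\sum_{i<k}\big(A(i)-R-\varepsilon(s+i)\big),\qquad\tau=\inf\{k:X_k\le c\}.$$
Since $F\le c$, we have $x_0(s)\ge X_0$. Induction in (2) gives $x_0(s+k)\ge X_k$ for $k\le\tau$. The stopped walk is a submartingale, so
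$$\mathrm Ex_0(s+k)\ge\mathrm E[X_k;\tau>k]\ge\mathrm EX_{k\wedge\tau}-c\ge m-(s+1)c.$$
As $m$ is arbitrary, no constant $Z$ satisfies (3).

2) Suppose $\bar A<R$, and condition on the entire sequence $B$. The laws of $A$ and $\varepsilon$ are unchanged, and the policy becomes a policy of the saturated system. Apply (10) and (12) to the capped policy supplied by Lemma 1. For $t\ge t'\ge\lceil x_0(0)/\kappa\rceil$, this gives
$$\mathrm E\Big[\sum_{k=t'}^{t-1}F(k)\,\Big|\,B\Big]\le C^*(t-t')+K.$$
Conservation of vehicles in the original system then yields, for every such $t'$,
$$\mathrm E[\|x(t)\|_1\mid B]\ge\sum_{k=t'}^{t-1}\big(B(k)-\bar B-\delta\big)-K.$$
Maximize over $t'$, take expectations and reverse time. We obtain
$$\liminf_{t\to\infty}\mathrm E\|x(t)\|_1\ge\mathrm EM-K,$$
where $M$ is the supremum of a random walk started at zero with increments distributed as $X=B(0)-\bar B-\delta$.

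If $\delta\le0$, then $M=\infty$ almost surely, because $\sigma_B>0$. The system is therefore unstable.

If $\delta>0$, then $M$ has finite moments, because the increments are bounded. It has the same law as $(M+X)_+$, with $X$ independent of $M$. Let $I=(-M-X)_+\le\bar B+\delta$. Equating first and second moments, as in [14], gives $\mathrm EI=\delta$ and
$$2\delta\,\mathrm EM=\sigma_B^2+\delta^2-\mathrm EI^2\ge\sigma_B^2-\delta\bar B.$$
Since $\bar B\le U$, the lower bound follows. ∎

## IV. Numerical Illustration

We evaluate the guarantee analytically on the I-210/SR-134 calibration of [1]. Its parameters are
$$a=9,\quad\alpha=0.65,\quad Q=14,\quad R=10.5,\quad\varepsilon_{\max}=2,\quad s=7,$$
with steps of 10 seconds. They give $D=5/0.65$, $\rho=0.61$ and $\Sigma\approx2.515$. By (5), $C^*>12.02$ veh/step whenever $A_{\max}\le12$.

| Requirement | Values reported in [1] | Theorem 1 with (5) |
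|---|---|---|
| Mean total demand | $<10.77$ (3877 veh/h) | $\le12.02$ (4327 veh/h) |
| Non-CAV demand | $A_{\max}<8.5$ | $\bar A<10.5$ and $A_{\max}\le12$ |
| Noise variance | $<1.21$ | no restriction |
| Known slacks | two | none |

The guaranteed gain over the breakdown capacity grows from 0.27 to 1.52 veh/step. The restriction $A_{\max}\le12$ serves only the closed-form bound. For larger peaks, (9) is still the exact condition under Assumption 1.

## V. Concluding Remarks

Under Assumption 1, the bottleneck can be stabilized exactly when $\bar A<R$ and $\bar A+\bar B<C^*$. Unknown capacities and distributions do not shrink this region. When the CAV demand has nonvanishing variance, they also leave the order of the long-run queue unchanged as that demand approaches its limit.

Our guarantees are asymptotic and concern a stationary environment, and the dynamic program (8) grows exponentially with $s$. It remains open to attain $C^*$ with computation polynomial in $s$, to bound the queue during the learning transient, and to treat drifting parameters.

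## Appendix: Proof of Proposition 1

**(a)** Let $S(t)=g(x_0(t))(\varepsilon(t)+\varepsilon_{\max})\ge0$, with $S(-1)=0$. This is the excess of the outflow over its least possible value, and it can be computed from $F(t)$ when the model is known. Starting from $z=0$, choose $b(t)$ so that
$$A(t)+b(t)=Q-\varepsilon_{\max}+\rho^{s+1}S(t-1).$$
The hypotheses give $b(t)\ge0$, $0<\rho<1$, and $x_0(t)>a$ for $t>s$.

Put $G(t)=c-x_0(t)$, and note that $Q-\varepsilon_{\max}=c-\rho D$. While $x_0(t)\in[a,c]$, we have $x_0(t)-F(t)=\rho(x_0(t)-a)-S(t)$. Hence, for such $t>s$,
$$G(t+1)=\rho G(t)+S(t)-\rho^{s+1}S(t-s-1).$$
Also $S(t)=0$ for $t\le s$, and $G(s+1)=\rho D$. Induction gives
$$G(t+1)=\sum_{i=0}^s\rho^iS(t-i)+\rho^{t-s+1}D\ge0\qquad(t\ge s),$$
so breakdown never occurs.

For $t>s$ we have $\mathrm ES(t)=\varepsilon_{\max}(1-\mathrm EG(t)/D)$. Averaging the last display shows that the time average of $\mathrm EG(t)$ tends to $\varepsilon_{\max}\Sigma/(1+\varepsilon_{\max}\Sigma/D)$. Since $\mathrm EF(t)=Q-\alpha\,\mathrm EG(t)$, (5) follows.

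**(b)** Write $u=\varepsilon_{\max}$, $\varepsilon=u\chi$ and $\Sigma_0=\sum_{i=0}^s(1-\alpha)^i$, so that $\alpha\Sigma_0=1-(1-\alpha)^{s+1}$. Part (a) gives $Q-C^*\le\alpha\Sigma_0u+O(u^2)$.

For the reverse bound, let $\phi=Q-f\ge0$ and fix $\beta\in(0,1)$. Take any policy, and condition on the history up to and including the choice of $b(t)$. This fixes $x_0(t)$ and $x_1(t),\dots,x_1(t+s)$. We claim that, uniformly over policies and histories,
$$\mathrm E\Big[\phi(x_0(t+s+1))+\beta\sum_{i=0}^s\phi(x_0(t+i))\Big]\ge(1-\beta)\alpha\Sigma_0u-O(u^{3/2}).\tag{24}$$

We may assume that the left side is at most $u$, since $\alpha\Sigma_0\le1$. Let $H$ be the event that $x_0(t),\dots,x_0(t+s+1)$ all lie in $[c-\sqrt u,c]$. For small $u$, we have $\phi\ge\alpha\sqrt u$ outside this interval. Markov's inequality gives $\Pr(H^c)\le\sqrt u/(\alpha\beta)$.

On $H$ we have $g=1-O(\sqrt u)$ at each of these steps. Iterating (2) gives
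$$x_0(t+s+1)=m-u\sum_{i=0}^s(1-\alpha)^i\chi(t+s-i)+O(u^{3/2}),$$
where $m$ is fixed by the conditioning. The event that $\chi(t),\dots,\chi(t+s)\le-1+\beta$ has a positive probability independent of $u$. It therefore meets $H$ for small $u$, which forces
$$c-m\ge(1-\beta)\Sigma_0u-O(u^{3/2}).$$
Moreover, $\mathrm E[\chi(t+i);H]=-\mathrm E[\chi(t+i);H^c]=O(\sqrt u)$. Since $\phi(x_0(t+s+1))=\alpha(c-x_0(t+s+1))$ on $H$, (24) follows.

Averaging (24) over $t$ and optimizing over policies gives
$$(1+\beta(s+1))(Q-C^*)\ge(1-\beta)\alpha\Sigma_0u-O(u^{3/2}).$$
Divide by $u$, let $u\to0$, and then let $\beta\to0$. ∎
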